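# Common Component Analysis Beyond the Spectral Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Common Component Analysis (CCA) seeks one $r$-dimensional subspace that retains as much as possible of the energy of several $n\times n$ covariance matrices. Wang, Banerjee and Boley proved that a spectral initialization is within a factor $1/p_1\le n/r$ of the global maximum, where $p_1$ is the energy fraction of an associated PCA problem. We improve this guarantee by polynomial factors, using deterministic polynomial-time algorithms. For arbitrary covariance matrices and every $r$, we obtain the factor $\sqrt{2n}$. For matrices of rank at most $d$ and any integer $k\ge2$, we obtain $O\big(d^{1/k}p_1^{-(1-1/k)}\log 2r\big)$ whenever $r\le d\,p_1^{-2(k-2)}$. For bounded rank, this lowers the worst-case exponent at every dimensionality $r=n^\theta$ with $\theta<1$. We also prove two conditional limits. Under the Small-Set Expansion Hypothesis, the exponent of $p_1$ cannot be lowered without restricting $r$. Under the tensor PCA conjecture, the factor $n^{1/5-\epsilon}$ cannot be achieved.

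## 1 Introduction

Covariance matrices often come in families, for instance one for each month of a financial time series. A single matrix is summarized optimally by its eigenvalue decomposition (EVD). For a family, Wang, Banerjee and Boley [17] proposed to fit one subspace to all members, and called the problem Common Component Analysis. The problem is not convex. Their main theorem compares it with a PCA problem, and shows that the PCA solution attains at least a fraction $p_1$ of the global maximum.

This guarantee leaves two issues open: (i) $p_1$ can be as small as $r/n$, and a loss of this order does occur, even after iterative updates; (ii) the analysis does not tell whether the loss is due to the method or to the problem. Progress has been made in one special case. When $r=1$ and all matrices have rank one, the maximum is the fourth power of a $2\to4$ norm, and Hopkins and Tiegel [8] recently reduced the factor from $n$ to $\sqrt n$. We know of no earlier polynomial improvement on [17] that is stated for general $r$.

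In this paper, we address both issues with $r$ as part of the input. We say that an algorithm has *factor* $\alpha$ if the global maximum is at most $\alpha$ times the value it attains. Our first algorithm has factor $\sqrt{2n}$ on all inputs (Theorem 1). Our second algorithm is designed for matrices of rank at most $d$, such as sample covariances over windows of $d$ observations. For every integer $k\geq2$ it has factor
$$162\,(1+\ln r)\left(\frac{\sqrt{rd}}{p_1}+\frac{d}{p_1^{\,k-1}}\right)^{1/k}$$
(Theorem 5). Together, the two algorithms improve on $n/r$ by a power of $n$ whenever $r\cdot\min(r,d)\le n^{1-c}$ for a constant $c>0$. Theorems 3 and 4 show, under standard hardness assumptions, that the dependence on $r$ cannot be dropped and that some power of $n$ must be lost.

Section 2 sets up the problem. Section 3 proves the bounds on the global maximum and the hardness results, and discusses related work. Section 4 turns the bounds into algorithms. Section 5 compares them with the spectral initialization, and Section 6 concludes.

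**Notation:** We write $\langle Y,Z\rangle=\mathrm{Tr}(Y^TZ)$, and use $\preceq$ for the semidefinite order and $\|\cdot\|_{S_p}$ for the Schatten norms. All projectors are orthogonal. Running times assume exact real arithmetic with the EVD as a primitive.

## 2 Problem Formulation

Let $X_1,\dots,X_T\in\mathbb R^{n\times n}$ be positive semidefinite and not all zero. By [17, Lemma 1], minimizing $\sum_t\|X_t-UY_tU^T\|_F^2$ over the $Y_t$ and over $U\in\mathbb R^{n\times r}$ with orthonormal columns is equivalent to
$$f^{\max}=\max_{U^TU=I_r}f(U),\qquad f(U)=\sum_t\|U^TX_tU\|_F^2 .$$
Let $M=\sum_tX_t^2$, and let $U_0$ consist of $r$ leading eigenvectors of $M$. Put
$$P_0=U_0U_0^T,\qquad f_1^{\max}=\langle P_0,M\rangle,\qquad p_1=f_1^{\max}/\mathrm{Tr}\,M\ \ge\ r/n .$$
The result we improve is [17, Theorem 1 and Corollary 1]:
$$p_1f_1^{\max}\le f(U_0)\le f^{\max}\le f_1^{\max}. \tag{1}$$

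For symmetric $Y$, define
$$\Phi(Y)=\sum_tX_tYX_t,\qquad q(Y)=\langle Y,\Phi(Y)\rangle .$$
Then $f(U)=q(UU^T)$ and $M=\Phi(I)$. We begin with the basic properties of these maps.

**Lemma 1**

*(a) $\Phi$ is a self-adjoint positive semidefinite operator on the space of symmetric matrices. Hence $\sqrt q$ is a seminorm, and $\langle Y,\Phi(Z)\rangle\le\sqrt{q(Y)q(Z)}$.*

*(b) If $Y,Z\succeq0$, then $\Phi(Y)\succeq0$ and $q(Y+Z)\ge q(Y)+q(Z)$.*

*(c) The map $W\mapsto q(WW^T)^{1/4}$ is a seminorm on $\mathbb R^{n\times r}$.*

*(d) If $P$ is a projector of rank $r$ and $k\geq1$, then $\langle P,\Phi^k(P)\rangle\ge r\,(q(P)/r)^k$.*

*Proof:* We have
$$\langle Y,\Phi(Z)\rangle=\sum_t\big\langle X_t^{1/2}YX_t^{1/2},\,X_t^{1/2}ZX_t^{1/2}\big\rangle ,$$
which gives (a). If $Y,Z\succeq0$, then each $X_tYX_t\succeq0$, so the cross term $2\langle Z,\Phi(Y)\rangle$ is nonnegative. This gives (b). Part (c) follows from $q(WW^T)=\sum_t\|X_t^{1/2}W\|_{S_4}^4$. For (d), expand the unit vector $P/\sqrt r$ in an eigenbasis of $\Phi$ and apply Jensen's inequality. ■

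## 3 Analysis of the Global Maximum

By Lemma 1(d), a good subspace $P$ makes $\langle P,\Phi^k(P)\rangle$ large. In this section, we bound that quantity by replacing the unknown matrix $\Phi(P)$ with a combination of known matrices, one for each $X_t$. We then show how far such improvements can go.

### 3.1 A Relaxed Model

Consider the convex set
$$\mathcal K=\{H:\ 0\preceq H\preceq I,\ \mathrm{Tr}\,H\le r\}.$$
For $Z\succeq0$, let $\mathrm{top}(Z)$ be the projector onto $r$ leading eigenvectors of $Z$. By Ky Fan's principle,
$$\langle H,Z\rangle\le\langle \mathrm{top}(Z),Z\rangle\qquad\text{for all }H\in\mathcal K. \tag{2}$$
Given $H\succeq 0$, compute $Q_1=\mathrm{top}(\Phi(H))$ and $Q_2=\mathrm{top}(\Phi(Q_1))$. Let $\mathrm{round}(H)$ be whichever has the larger value of $q$. These are two steps of the iterative EVD update of [17], started from $H$.

**Lemma 2** *If $c\ge 0$, $H\in c\,\mathcal K$ and $P\in\mathcal K$, then $\langle P,\Phi(H)\rangle\le c\,q(\mathrm{round}(H))$. In particular, the maximum of $q$ over $\mathcal K$ is $f^{\max}$.*

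*Proof:* Using (2) twice and then Lemma 1(a),
$$\langle P,\Phi(H)\rangle\le\langle Q_1,\Phi(H)\rangle=\langle H,\Phi(Q_1)\rangle\le c\,\langle Q_2,\Phi(Q_1)\rangle\le c\sqrt{q(Q_1)q(Q_2)} .$$
For the last claim, take $c=1$ and $P=H$. ■

The next lemma supplies the known matrices. The superscript $+$ denotes the pseudoinverse.

**Lemma 3** *Let $X,P\succeq0$, $\tau\ge0$ and $H=X(X+\tau I)^{+}$. Then*
$$XPX\preceq\langle P,\,X^2+\tau X\rangle\,H .$$
*For $\tau=0$, $H$ is the projector onto the range of $X$. For $\tau=\mathrm{Tr}(X)/r$, $H$ belongs to $\mathcal K$.*

*Proof:* Let $G=X^2+\tau X$. The matrices $G$ and $H$ commute, and $X=H^{1/2}G^{1/2}$. A positive semidefinite matrix is bounded by its trace times the identity, so $G^{1/2}PG^{1/2}\preceq\langle P,G\rangle I$. Multiplying on both sides by $H^{1/2}$ proves the inequality.

Each eigenvalue $x>0$ of $X$ gives the eigenvalue $x/(x+\tau)$ of $H$. This equals $1$ when $\tau=0$, and is at most $\min(1,x/\tau)$ otherwise. The remaining claims follow. ■

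### 3.2 Lower and Upper Bounds

Put
$$\tau_t=\mathrm{Tr}(X_t)/r,\qquad H_t=X_t(X_t+\tau_tI)^+,\qquad S=\sum_t\tau_tX_t .$$
For $1\le i\le n$, let $E_i$ project onto the coordinates $i,\dots,i+r-1$, taken modulo $n$. Consider the following list of rank-$r$ projectors:
$$\mathcal L=\{P_0,\ \mathrm{top}(S),\ E_1,\dots,E_n,\ \mathrm{round}(H_1),\dots,\mathrm{round}(H_T)\}.$$

**Theorem 1** *Let $F=\max_{Q\in\mathcal L}q(Q)$. Then*
$$F\le f^{\max}\le\sqrt{n+r/p_1}\;F\le\sqrt{2n}\;F .$$

*Proof:* Only the middle inequality needs proof. Let $P$ be an optimal projector. By Lemma 3,
$$\Phi(P)\preceq\sum_tw_tH_t,\qquad w_t=\langle P,X_t^2+\tau_tX_t\rangle\ge 0 .$$
Since $\Phi(P)\succeq0$ and $H_t\in\mathcal K$, Lemmas 1(d) and 2 give
$$\frac{(f^{\max})^2}{r}\le\langle\Phi(P),\Phi(P)\rangle\le\sum_tw_t\langle P,\Phi(H_t)\rangle\le F\,\big(\langle P,M\rangle+\langle P,S\rangle\big). \tag{3}$$
By (1), $\langle P,M\rangle\le f_1^{\max}\le F/p_1$.

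It remains to bound $\langle P,S\rangle$. Every $Q\in\mathcal L$ has rank $r$, so
$$\sum_t\langle Q,X_t\rangle^2\le r\sum_t\|QX_tQ\|_F^2=r\,q(Q)\le rF .$$
Since $\sum_iE_i=rI$, we have $\tau_t=r^{-2}\sum_i\langle E_i,X_t\rangle$. By (2) and the Cauchy–Schwarz inequality,
$$\langle P,S\rangle\le\langle\mathrm{top}(S),S\rangle=\frac1{r^2}\sum_{i=1}^n\sum_t\langle E_i,X_t\rangle\langle\mathrm{top}(S),X_t\rangle\le\frac{nF}{r}.$$
Substituting both bounds in (3) gives $(f^{\max})^2\le(r/p_1+n)F^2$. ■

### 3.3 Bounds for Low-Rank Covariance Matrices

Theorem 1 uses $\Phi^2$, and improves on $n/r$ only for $r$ below about $\sqrt n$. To reach larger $r$, we use higher powers of $\Phi$ and truncate to rank $r$ after each step.

Fix an integer $k\ge2$. Let $Z_{t,0}$ be the projector onto the range of $X_t$. For $i\geq0$, let $H_{t,i}$ be the EVD of $Z_{t,i}$ truncated to its $r$ leading terms, and let
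$$Z_{t,i+1}=\Phi(H_{t,i}).$$
The discarded parts are collected in
$$B_t=\sum_{i=0}^{k-2}\Phi^{k-2-i}(Z_{t,i}-H_{t,i})=\Phi^{k-2}(Z_{t,0})-H_{t,k-2}, \tag{4}$$
where the second equality holds because the sum telescopes. Let $\mathcal L_k$ consist of

* the projectors onto the $s$ leading eigenvectors of $Z_{t,i}$, for all $t$, $0\le i\le k-1$ and $1\le s\le r$;
* the projectors $\mathrm{round}(B_t)$, for all $t$.

**Theorem 2** *Suppose that every $X_t$ has rank at most $d$ and that $M\preceq\mu I$. Let $L=1+\ln r$ and $\Lambda=\max_{Q\in\mathcal L_k}q(Q)/\mathrm{rank}(Q)$. Then*
$$\left(\frac{f^{\max}}r\right)^k\le\mu\sqrt{rd}\,(L\Lambda)^{k-1}+(k-1)\,d\,\mu^{k-1}\Lambda .$$

*Proof:* Let $P$ be an optimal projector. Lemma 3 with $\tau=0$ gives $\Phi(P)\preceq\sum_t\langle P,X_t^2\rangle Z_{t,0}$. The coefficients are nonnegative and sum to $\langle P,M\rangle\le\mu r$. We take the inner product with $\Phi^{k-1}(P)\succeq0$, and use Lemma 1(d) and (4), to get
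$$\left(\frac{f^{\max}}r\right)^k\le\mu\max_t\,\langle P,\Phi^{k-1}(Z_{t,0})\rangle=\mu\max_t\Big(\langle P,Z_{t,k-1}\rangle+\langle P,\Phi(B_t)\rangle\Big). \tag{5}$$
We now fix $t$, drop it from the notation, and bound the two terms.

*The retained part.* Fix $i\le k-1$. Let $h_1\ge\dots\ge h_r$ be the leading eigenvalues of $Z_i$, and put $h_{r+1}=0$. Then $H_i=\sum_{s\le r}(h_s-h_{s+1})Q_s$, where $Q_s\in\mathcal L_k$ has rank $s$. Since $\sqrt q$ is a seminorm,
$$\sqrt{q(H_i)}\le\sum_{s\le r}(h_s-h_{s+1})\sqrt{\Lambda s}=\sqrt\Lambda\sum_{s\le r}h_s\big(\sqrt s-\sqrt{s-1}\big)\le\sqrt{L\Lambda}\,\|H_i\|_F .$$
The last step uses Cauchy–Schwarz and $(\sqrt s-\sqrt{s-1})^2\le1/s$. Hence, for $i\le k-2$,
$$\|H_{i+1}\|_F^2=\langle H_{i+1},\Phi(H_i)\rangle\le\sqrt{q(H_{i+1})q(H_i)}\le L\Lambda\,\|H_{i+1}\|_F\|H_i\|_F .$$
As $\|H_0\|_F\le\sqrt d$, we obtain
$$\langle P,Z_{k-1}\rangle\le\mathrm{Tr}\,H_{k-1}\le\sqrt r\,\|H_{k-1}\|_F\le\sqrt{rd}\,(L\Lambda)^{k-1}. \tag{6}$$

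*The discarded part.* For $H\succeq0$ we have $\mathrm{Tr}\,\Phi(H)=\langle H,M\rangle\le\mu\,\mathrm{Tr}\,H$. If also $H\preceq I$, then $\Phi(H)\preceq M\preceq\mu I$. Therefore $\mathrm{Tr}\,Z_i\le d\mu^i$ and $\Phi(\mathcal K)\subseteq\mu\mathcal K$.

The matrix $Z_i-H_i$ is positive semidefinite. Its trace is at most $\mathrm{Tr}\,Z_i$, and its eigenvalues are at most $\mathrm{Tr}(Z_i)/r$. So it lies in $(d\mu^i/r)\mathcal K$. By (4) and convexity,
$$B\in\frac{(k-1)\,d\,\mu^{k-2}}r\,\mathcal K .$$
Since $q(\mathrm{round}(B))\le r\Lambda$, Lemma 2 gives
$$\langle P,\Phi(B)\rangle\le(k-1)\,d\,\mu^{k-2}\Lambda. \tag{7}$$
Substituting (6) and (7) in (5) proves the theorem. ■

The projector attaining $\Lambda$ may have rank far below $r$. Section 4.2 combines several such projectors into one solution.

### 3.4 Limits on Approximation

We first show that (1) has the best exponent among guarantees that depend on $p_1$ alone. A problem is *SSE-hard* if the gap problem of the Small-Set Expansion Hypothesis [12] reduces to it in polynomial time. Under that hypothesis, such a problem is NP-hard.

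For a weighted graph on a vertex set $V$, let $\pi$ be the stationary measure and $\mathcal W$ the random walk operator. Norms and inner products of functions are taken in $L_2(\pi)$. Let $\Psi_\rho(x)$ be the probability that two $\rho$-correlated standard Gaussians both fall in the upper tail of probability $x$.

We use the following result of Raghavendra, Steurer and Tulsiani [13, Theorem 3.5]. For every sufficiently small $\varepsilon>0$, every $\delta$ with $1/\delta\in\mathbb N$, and every $\gamma>0$, it is SSE-hard to distinguish these cases:

* **Yes:** some set $A\subseteq V$ has $\pi(A)=\delta$ and $\langle1_A,\mathcal W1_A\rangle\ge(1-2\varepsilon)\delta$.
* **No:** every set $A\subseteq V$ has $\langle1_A,\mathcal W1_A\rangle\le\Psi_{1-\varepsilon/2}(\pi(A))+\gamma$.

Below, $\Xi$ is a polynomial-size list of sign vectors $\xi$ whose coordinates are uniform and 4-wise independent [1].

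**Theorem 3** *For all constants $K\ge1$ and $0<\eta<1$, achieving the factor $Kp_1^{-(1-\eta)}$ is SSE-hard, even when all $X_t$ have rank one.*

*Proof:* Fix a sufficiently small $\varepsilon<\eta/4$. Let $\delta=4^{-m}$ for a large constant $m$, and let $\gamma=\delta^2$.

*The instance.* Put $n=4|V|/\delta^2$ and $r=\delta n$. Divide $[0,1]$ into intervals of lengths $\pi(v)$, one for each vertex. Separately, divide it into $n$ equal cells. Starting at $v$, walk $m$ steps and pick a uniform point in the interval of the final vertex. Let $b_{vj}$ be the probability that this point lies in cell $j$. Then $\sum_jb_{vj}=1$ and $\sum_v\pi(v)b_{vj}=1/n$. Define
$$x_{v,\xi}=\big(\xi_j\sqrt{b_{vj}}\big)_{j\le n},\qquad X_{v,\xi}=\sqrt{\pi(v)/|\Xi|}\;x_{v,\xi}x_{v,\xi}^T .$$
We get $M=I/n$, so $p_1=\delta$.

Given $P\in\mathcal K$, consider the step function equal to $P_{jj}$ on cell $j$. Let $g_P(v)$ be its average over the interval of $v$. Then $0\le g_P\le1$, the mean of $g_P$ is at most $\delta$, and $\sum_jb_{vj}P_{jj}=(\mathcal W^mg_P)(v)$. Moreover,
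$$\mathbb E_\xi\,(x_{v,\xi}^TPx_{v,\xi})^2=\Big(\sum_jb_{vj}P_{jj}\Big)^2+2\sum_{j\ne l}b_{vj}b_{vl}P_{jl}^2 .$$
Since $P_{jl}^2\le P_{jj}P_{ll}$, it follows that
$$\|\mathcal W^mg_P\|^2\le q(P)\le3\,\|\mathcal W^mg_P\|^2. \tag{8}$$

*Yes case.* Jensen's inequality gives $\|\mathcal W^m1_A\|^2\ge(1-2\varepsilon)^{2m}\delta\ge\delta^{1+4\varepsilon}$. Let $P\in\mathcal K$ be diagonal, with $P_{jj}$ the fraction of cell $j$ covered by the intervals of $A$. At most $|V|$ cells are partly covered, so $\|g_P-1_A\|\le\sqrt{|V|/n}=\delta/2$. As $\mathcal W$ is a contraction, (8) and Lemma 2 give $f^{\max}\ge\delta^{1+4\varepsilon}/4$.

*No case.* For fixed $\rho<1$ we have $\Psi_\rho(x)/x\to0$ as $x\to0$. So there is $x_0>0$, depending only on $\varepsilon$, such that
$$\langle1_A,\mathcal W1_A\rangle\le\pi(A)/512+\delta^2\qquad\text{whenever }\pi(A)\le x_0. \tag{9}$$
Let $g:V\to[0,1]$ have mean at most $\delta$. Put $\sigma=2\delta/x_0$ and $\phi=\max(g+\mathcal Wg-\sigma,0)$. Then $\phi\le2$ and $\|\phi\|\le2\|g\|$. By Markov's inequality, the support of $\phi$ has measure at most $x_0$.

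Let $\phi_-\le\phi_+$ be the values of $\phi$ at the two ends of a random edge. Integrating (9) over the level sets of $\phi^2$ gives $\mathbb E\phi_-^2\le\|\phi\|^2/512+4\delta^2$. Also $\mathbb E\phi_+^2\le2\|\phi\|^2$. Hence
$$\langle\phi,\mathcal W\phi\rangle=\mathbb E\,\phi_-\phi_+\le16\,\mathbb E\phi_-^2+\tfrac1{64}\mathbb E\phi_+^2\le\tfrac14\|g\|^2+64\delta^2 .$$
The function $g+\mathcal Wg$ has mean at most $2\delta$ and lies between $\phi$ and $\phi+\sigma$. Therefore
$$\|\mathcal Wg\|^2\le\langle g+\mathcal Wg,\mathcal W(g+\mathcal Wg)\rangle\le\langle\phi,\mathcal W\phi\rangle+4\sigma\delta\le\tfrac14\|g\|^2+(64+8/x_0)\delta^2 .$$
The function $\mathcal Wg$ satisfies the same assumptions as $g$, so we may apply this $m$ times, starting from $\|g_P\|^2\le\delta$. With (8), we get $f^{\max}\le C_\varepsilon\delta^2$, where $C_\varepsilon$ depends only on $\varepsilon$.

The two cases differ by the factor $\delta^{-(1-4\varepsilon)}/(4C_\varepsilon)$. This exceeds $K\delta^{-(1-\eta)}$ when $m$ is large. ■

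Next we show that a power of $n$ must be lost. The reason is that CCA with growing $r$ can encode an arbitrary tensor of order three.

**Lemma 4** *Let $A:\mathbb R^a\to\mathbb R^{b\times b}$ be linear, and put*
$$\omega=\max_{\|u\|=1}\|A(u)\|_{S_4}^4,\qquad\kappa=\max_{\|u\|=1}\|A(u)\|_F^2 .$$
*For every $r$, one can construct in time polynomial in $a,b,r$ an instance of CCA with $n=ar$ and*
$$r^2\omega\le f^{\max}\le r^2\omega+2r\kappa^2 .$$

*Proof:* Write the $c$-th column of $A(u)$ as $A_cu$, with $A_c\in\mathbb R^{b\times a}$. For $\xi\in\Xi$, indexed by pairs $(c,i)$ with $c\le b$ and $i\le r$, let
$$K_\xi=\Big[\sum_c\xi_{c1}A_c,\ \dots,\ \sum_c\xi_{cr}A_c\Big],\qquad X_\xi=|\Xi|^{-1/2}K_\xi^TK_\xi .$$
Split $U$ into blocks $U_1,\dots,U_r\in\mathbb R^{a\times r}$, and put $W_\alpha=A_cU_i$ for $\alpha=(c,i)$. Then $f(U)=\mathbb E_\xi\|\sum_\alpha\xi_\alpha W_\alpha\|_{S_4}^4$. Expanding the expectation,
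$$f(U)=\Big\|\sum_\alpha W_\alpha W_\alpha^T\Big\|_F^2+\sum_{\alpha\ne\alpha'}\Big(\|W_\alpha W_{\alpha'}^T\|_F^2+\mathrm{Tr}\big[(W_\alpha W_{\alpha'}^T)^2\big]\Big).$$
Since $|\mathrm{Tr}(Z^2)|\le\|Z\|_F^2$, the second sum lies between $0$ and $2\|\sum_\alpha W_\alpha^TW_\alpha\|_F^2$. The latter is at most $2r\kappa^2$, because $\sum_cA_c^TA_c\preceq\kappa I$ and $\sum_iU_i^TU_i=I_r$.

The first term equals $\|\sum_cA_c\Sigma A_c^T\|_F^2$, where $\Sigma=\sum_iU_iU_i^T$ is positive semidefinite with trace $r$. We have $\sum_cA_cuu^TA_c^T=A(u)A(u)^T$. So the EVD of $\Sigma$ and the triangle inequality bound the first term by $r^2\omega$. Equality holds for $U_i=ue_i^T$, where $u$ attains $\omega$. ■

In tensor PCA of order seven [11], one observes either $G$ or $G+\beta v^{\otimes7}$. Here $G\in(\mathbb R^N)^{\otimes7}$ has independent standard Gaussian entries, and $v$ is a uniform unit vector. The *tensor PCA conjecture* concerns $\beta=N^{7/4-\epsilon}$ for any fixed $\epsilon>0$. It states that no randomized polynomial-time test distinguishes the two cases with error probability tending to zero. See [7, 9] for evidence.

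**Theorem 4** *Assume the tensor PCA conjecture. For every fixed $0<\epsilon<1/5$, no polynomial-time algorithm for CCA has factor $n^{1/5-\epsilon}$.*

*Proof:* Take $\beta=N^{7/4-\epsilon}$. Group the seven modes as $3+2+2$, so that the observation is a linear map $A$ with $a=N^3$ and $b=N^2$. Apply Lemma 4 with $r=N^2$, which gives $n=N^5$.

We use Chevet's inequality [16, Section 8.7]. For a standard Gaussian matrix $G$ and bounded sets $\mathcal A,\mathcal B$, it states that
$$\mathbb E\sup_{u\in\mathcal A,\,z\in\mathcal B}\langle Gu,z\rangle=O\big(w(\mathcal A)\,\mathrm{rad}(\mathcal B)+w(\mathcal B)\,\mathrm{rad}(\mathcal A)\big),$$
where $w$ is the Gaussian width and $\mathrm{rad}$ is the Euclidean radius. The unit sphere of $\mathbb R^a$ has width at most $N^{3/2}$. The unit ball of $S_{4/3}$, which is dual to $S_4$, has radius $1$ and width at most $b^{1/4}\cdot2\sqrt b=2N^{3/2}$. The Frobenius unit ball has radius $1$ and width at most $N^2$.

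By Markov's inequality, pure noise therefore satisfies $\omega^{1/4}\le N^{3/2}\ln N$ and $\kappa^{1/2}\le N^2\ln N$ with probability $1-o(1)$. In that event, $f^{\max}\le3N^{10}\ln^4N$.

With the spike, the choice $u=v^{\otimes3}$ gives $\omega^{1/4}\ge\beta-N^{3/2}\ln N\ge\beta/2$ with probability $1-o(1)$. In that event, $f^{\max}\ge N^{11-4\epsilon}/16$.

For large $N$, the ratio of these bounds exceeds $N^{1-5\epsilon}=n^{1/5-\epsilon}$. An algorithm with that factor would distinguish the two cases. ■

### 3.5 Connections to Related Work

Apart from [17], the closest work is that of Hopkins and Tiegel [8]. For $r=1$ and $X_t=x_tx_t^T$, they bound $\|\Phi(uu^T)\|_F^2$ through a list of test directions derived from the data points. They obtain the factor $n^{1/8}$ for the $2\to4$ norm, which is $\sqrt n$ for $f$. The use of the second power and of one candidate per data point in Theorem 1 is their idea. The additional step is Lemma 3, which places every candidate in $\mathcal K$ and so avoids any loss in $r$ or in the ranks. We do not improve their result in the case $r=d=1$.

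Theorems 2 and 5 adapt techniques from graph algorithms to matrices that need not commute. Truncated walks were used by Spielman and Teng [14], and powers of the walk operator by Arora, Barak and Steurer [2]. Removing high-degree vertices, following walks and accumulating small dense pieces are standard for the densest $k$-subgraph problem [4, 6]. The logarithmic loss in passing to level sets is familiar from Bilu and Linial [5]. A subspace has no vertex at which to start a walk, and the range projectors of the $X_t$ take over that role.

The link between small-set expansion and the $2\to4$ norm is due to Barak et al. [3]. Theorem 3 combines [13] with graph powering and a Cheeger-type level set argument. The expansion in Lemma 4 is the fourth-moment case of the noncommutative Khintchine inequality [10]. Tang, Han and Zhang [15] derive hardness of norm approximation from detection problems, including for the tensor spectral norm, and Theorem 4 follows the same scheme.

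## 4 Algorithms

In this section, we turn the bounds into algorithms. Both algorithms keep $P_0$ as a candidate, so they retain the guarantees of [17]. Either output can also initialize the monotone updates of [17].

### 4.1 CCA for Arbitrary Covariance Matrices

**Algorithm 1**

1. Form the list $\mathcal L$ of Section 3.2.
2. Return an orthonormal basis for the range of the $Q\in\mathcal L$ that maximizes $q(Q)$.

The algorithm uses $O(T)$ EVDs and $O(T+n)$ applications of $\Phi$. By (1) and Theorem 1, its factor is at most $\min(1/p_1,\sqrt{2n})$.

### 4.2 CCA for Low-Rank Covariance Matrices

To apply Theorem 2, we remove the leading eigenvectors of $M$, which makes $\mu$ small. We then collect mutually orthogonal projectors until their total rank reaches $r$.

**Algorithm 2** (with an integer parameter $k\ge2$)

1. If $n<3r$, return $U_0$. Otherwise set $C=0$.
2. Let $\Pi=I-P_0-C$. Regard the matrices $\Pi X_t\Pi$ as an instance on the range of $\Pi$, and form its list $\mathcal L_k$.
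3. Choose $Q\in\mathcal L_k$ maximizing $q(Q)/\mathrm{rank}(Q)$.
4. If $\mathrm{rank}(C)+\mathrm{rank}(Q)<r$, replace $C$ by $C+Q$ and go to step 2.
5. Among $P_0$, $C$ and $Q$, take the one with the largest value of $q$. Return an orthonormal basis of any $r$-dimensional subspace containing its range.

The range of $\Pi$ always has dimension at least $r$. For matrices supported on that range, the compressed and original instances give the same value of $q$, so step 3 is unambiguous. There are at most $r$ rounds, each with $O(kT)$ EVDs and $O(kTr)$ applications of $\Phi$. The running time is thus polynomial in $n$, $T$ and $k$.

**Theorem 5** *If every $X_t$ has rank at most $d$, then the output $U$ of Algorithm 2 satisfies*
$$f^{\max}\le162\,(1+\ln r)\,\Gamma_k\,f(U),\qquad\Gamma_k=\left(\frac{\sqrt{rd}}{p_1}+\frac d{p_1^{\,k-1}}\right)^{1/k}.$$

*Proof:* Note that $\Gamma_k\ge1$. If $n<3r$, then $1/p_1<3$ and (1) suffices.

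Otherwise, let $F=f(U)$, and let $\Lambda$ be the smallest ratio selected in step 3 over all rounds. By Lemma 1(b), the final $C$ and $Q$ satisfy
$$q(C)\ge\Lambda\,\mathrm{rank}(C),\qquad q(Q)\ge\Lambda\,\mathrm{rank}(Q),\qquad F\ge\max\big(q(P_0),q(C),q(Q)\big).$$
Their ranks sum to at least $r$, so $\Lambda\le2F/r$.

Consider a round in which the selected ratio was $\Lambda$. Let $C'$ and $\Pi'$ be the projectors in step 2 of that round, and let $f'$ be the global maximum of its compressed instance. The compressed matrices have rank at most $d$. Since $\Pi'$ is orthogonal to $P_0$,
$$\sum_t(\Pi'X_t\Pi')^2\preceq\Pi'M\Pi'\preceq\frac{f_1^{\max}}r\,\Pi'\preceq\frac F{p_1r}\,\Pi' ,$$
where the last step uses (1). Theorem 2 with $\mu=F/(p_1r)$ now gives
$$\left(\frac{f'}F\right)^k\le(2L)^{k-1}\frac{\sqrt{rd}}{p_1}+2(k-1)\frac d{p_1^{\,k-1}}\le(2L\,\Gamma_k)^k .$$

Finally, let $U_*$ be optimal for the original instance, and let $P=U_*U_*^T$. We have $P_0PP_0\preceq P_0$ and $C'PC'\preceq C'\preceq C$. By Lemma 1(b), both $q(P_0PP_0)$ and $q(C'PC')$ are at most $F$. Lemma 2, applied to the compressed instance, gives $q(\Pi'P\Pi')\le f'$. Applying Lemma 1(c) to $U_*=P_0U_*+C'U_*+\Pi'U_*$, we obtain
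$$(f^{\max})^{1/4}\le2F^{1/4}+(2L\,\Gamma_kF)^{1/4}\le3\,(2L\,\Gamma_kF)^{1/4}.$$
Taking fourth powers proves the theorem. ■

**Corollary 1** *Suppose that every $X_t$ has rank at most $d$.*

*(a) If $r\le d\,p_1^{-2(k-2)}$, Algorithm 2 has factor $O\big(d^{1/k}p_1^{-(1-1/k)}\log2r\big)$.*

*(b) If $r\le d\,(n/r)^{2(k-2)}$, Algorithm 2 has factor $O\big(d^{1/k}(n/r)^{1-1/k}\log2r\big)$.*

*(c) For every $c>0$ there is $c'>0$ such that, whenever $r\cdot\min(r,d)\le n^{1-c}$, one of the two algorithms has factor $O(n^{1-c'}/r)$.*

*Proof:* Under the assumption of (a), the first term in $\Gamma_k$ is at most the second. For (b), first replace $1/p_1$ by its upper bound $n/r$, and argue in the same way.

For (c), suppose first that $r^2\le n^{1-c}$. Then $\sqrt n\le n^{1-c/2}/r$, and Algorithm 1 suffices. Otherwise $rd\le n^{1-c}$, so $n/r\ge n^c$, and (b) applies with $k=2+\lceil1/(2c)\rceil$. In that case $d^{1/k}(n/r)^{1-1/k}\le n^{1-c/k}/r$. ■

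## 5 Comparison with the Spectral Initialization

We first verify that the method of [17] can lose a factor of order $n/r$, so that a sharper analysis of it could not give our bounds.

Let $m=n-r\ge r$. On the first $m$ coordinates, take the matrices $\sqrt{2/(m|\Xi|)}\,\xi\xi^T$ for $\xi\in\Xi$. For each of the last $r$ coordinates $j$, take $e_je_j^T$. All these matrices have rank one, and $M=\mathrm{diag}(2I_m,I_r)$. So $U_0$ is supported on the first block.

For any $U$ supported on that block, $\Phi(UU^T)$ is supported there as well. It has rank at least $r$, because $\sum_t(U^TX_tU)^2$ is positive definite. Hence the iterative EVD updates never leave the block. Within it,
$$f(U)=\frac2m\,\mathbb E_\xi(\xi^TUU^T\xi)^2\le\frac{6r^2}m .$$
The last $r$ coordinates have value $r$, so the loss is at least $(n-r)/(6r)$.

Table 1 compares the worst-case factors, with constants and logarithms omitted.

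| $r$ | $n^{1/4}$ | $n^{1/2}$ | $n^{2/3}$ | $n^{4/5}$ |
|---|---|---|---|---|
| Spectral initialization [17] | $n^{3/4}$ | $n^{1/2}$ | $n^{1/3}$ | $n^{1/5}$ |
| Algorithm 1, any rank | $n^{1/2}$ | $n^{1/2}$ | $n^{1/3}$ | $n^{1/5}$ |
| Algorithm 2, bounded rank | $n^{7/16}$ | $n^{1/3}$ | $n^{2/9}$ | $n^{3/20}$ |
| Value of $k$ | 2 | 3 | 3 | 4 |

Table 1: Approximation factors for CCA.

## 6 Conclusions

We have shown that the global maximum of CCA can be approximated within $\sqrt{2n}$ for every dimensionality. We have also shown that the factor $n/r$ can be improved by a power of $n$ whenever $r\cdot\min(r,d)\le n^{1-c}$. These results are unconditional. Under the stated hardness assumptions, no guarantee in terms of $p_1$ alone has a better exponent than (1), and the best exponent of $n$ lies between $1/5$ and $1/2$.

Two questions remain. The first is to determine that exponent. The second concerns the regime where $r\ge\sqrt n$ and $d\ge n/r$, in which our bounds do not improve on $n/r$.
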